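# Checking Linearizability of Fair Priority Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priority queues are used for scheduling, where a request that is ready to be served should not be passed over forever. Bouajjani, Enea and Wang showed that linearizability is decidable for a queue with partially ordered priorities in which incomparable values leave in any order. That specification allows starvation. We ask whether decidability survives when ties are broken fairly, for instance by removing the oldest minimal value. For a finite order of priorities, and finite-state data-independent implementations with unboundedly many threads, we show that it survives exactly when the order is a weak order. On any other order, linearizability is undecidable for *every* starvation-free rule that chooses by looking at the content of the queue, and three priorities suffice. We also consider policies with memory, such as round robin, that have bounded bypass and restart after reporting an empty queue. Outside weak orders, no finite automaton characterizes their violations. If the order contains a five-element fence, linearizability is undecidable for all of them.

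## 1 Introduction

Concurrent objects are usually specified by a sequential data type, and an implementation is correct when it is *linearizable* with respect to that type [7]. With an unbounded number of threads, this property is undecidable when the specification is an arbitrary regular language [3]. It can become decidable when the specification is a fixed collection, because the violations can then be described by automata [4].

Bouajjani, Enea and Wang [5] obtained such a description for priority queues. Their priorities form a partial order. Equal priorities are served in FIFO order, and incomparable ones in any order. This last freedom is awkward for a scheduler: a value can remain minimal forever while a stream of incomparable values overtakes it. The obvious repair is to apply FIFO to all ties, that is, to remove the *oldest minimal* value. We ask whether this repair, or any other fair one, keeps linearizability decidable.

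The difficulty appears with three priorities $a,b,c$, where $a\prec b$ and $c$ is incomparable to both. The oldest-first queue admits

$$put(x,b)\cdot put(y,c)\cdot put(s,a)\cdot rm(y),$$

because $s$ keeps $x$ from being minimal. Without $s$, the sequence is rejected. Thus the specification is not closed under projection, a property on which [4, 5] rely. We call $s$ a *shield* for $y$. When many operations are pending, finding a linearization involves distributing the available shields among the values that need them.

We show that this cannot be avoided. The pattern $a,b,c$ occurs in every partial order that is not a *weak order*, i.e., a sequence of levels of tied priorities. For example, it occurs among the integers $0,1,2$ when neighbouring priorities count as a tie. Our main result, Theorem 7, is a dichotomy for finite-state data-independent implementations with unboundedly many threads.

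- On weak orders, linearizability for the oldest-first queue is decidable. This follows directly from [5].
- On all other orders, it is undecidable for every fair rule whose choice depends only on the sequence of stored priorities.

The lower bound holds for wait-free implementations that may reject operations. The implementation simulates a counter machine by linked lists of pending operations. Being data independent, it cannot compare values, so it cannot check that it follows the right links. We arrange that a wrong link frees a shield, and that a free shield makes the execution linearizable.

Rules with memory need different arguments. We consider policies with bounded bypass that restart after reporting an empty queue. Outside weak orders, none of them has an automata characterization in the sense of [5] (Theorem 10). All of them have an undecidable linearizability problem once the order contains a five-element fence (Theorem 11). We leave decidability for such policies open on the remaining orders.

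Section 2 defines fair priority queues and their implementations. Section 3 proves the dichotomy, Section 4 treats policies with memory, and Section 5 discusses related work.

## 2 The Fair Priority Queue ADT

We fix an infinite set of values and a finite partial order $(\mathbb P,\prec)$ of priorities, smaller priorities being served first. The operations are $put(x,p)$, $rm(x)$ and $rm(empty)$. As in [5], the response of a remove is written as an argument.

### 2.1 Executions and Linearizability

An *execution* is a finite sequence of actions $call(o)$ and $ret(o)$, where each return follows the matching call. It is *complete* if every call has a return, and *differentiated* if no value is put twice. We write $o$ for $call(o)\cdot ret(o)$. An operation *happens before* another if it returns before the other is called.

A complete execution $e$ is *linearizable* with respect to a set $S$ of sequences, written $e\sqsubseteq S$, if some ordering of its operations extends happens-before and belongs to $S$. Such an ordering can be given by a *linearization point* between the call and the return of each operation. We write $\mathcal I\sqsubseteq S$ if $e\sqsubseteq S$ for all $e\in\mathcal I$.

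A set of executions is *data independent* [12] if it is closed under arbitrary renamings of values and each member is a renaming of a differentiated member. When $\mathcal I$ and $S$ are data independent, it suffices to linearize the differentiated members of $\mathcal I$ [1, 5].

### 2.2 Tie-Breaking Rules

The *content* of a queue is its sequence of entries (value, priority), oldest first. An entry is *eligible* if no entry has a strictly smaller priority and no older entry has the same priority.

**Definition 1.** A *rule* $R$ maps each word $w\in\mathbb P^+$ to a nonempty set $R(w)$ of eligible positions. It defines a transition system on contents, starting from the empty one:

- $put(x,p)$ appends the entry $(x,p)$;
- $rm(x)$ deletes an entry with value $x$ at a position in $R(w)$, where $w$ is the word of stored priorities;
- $rm(empty)$ is allowed exactly when the content is empty.

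Its set of finite traces is $\mathsf{Seq}_R$. The rule is *fair* if there is no infinite run, with infinitely many removes, in which some entry stays stored and eligible from some point on.

Each $\mathsf{Seq}_R$ is data independent. The specification $\mathsf{SeqPQ}$ of [5] is given by the rule that allows every eligible position. The rule $\mathsf{Old}$ allows only the first eligible position. It is fair, since only the finitely many older entries can be preferred to an eligible one.

### 2.3 Semantic Properties of Fair Rules

The order $\mathbb P$ is a *weak order* if there is a map $\ell:\mathbb P\to\mathbb N$ such that $p\prec q$ iff $\ell(p)<\ell(q)$. It is well known that this fails exactly when there are priorities

$$a\prec b,\qquad c\text{ incomparable to both } a \text{ and } b. \tag{1}$$

Every rule is forced on contents that use only $a$ and $b$, because exactly one entry is eligible. Fairness determines the other choices that we need.

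**Lemma 2.** Let $R$ be fair and let $a,b,c$ satisfy (1).

1. For $w\in\{a,b,c\}^+$, the last position of $wc$ is not in $R(wc)$.
2. $R(bca)$ consists of the position of $c$.

*Proof.* (1) If $w$ contains $c$, the last position is not eligible. Otherwise, some entry of $w$ is eligible both in $w$ and in $wc$. If the last position were allowed, we could starve that entry by repeatedly adding and removing a value of priority $c$.

(2) The first position is not eligible. If the third were allowed, then from $bc$ we could starve $c$ by repeatedly adding and removing a value of priority $a$. Finally, $R(bca)$ is nonempty. ∎

### 2.4 Implementations

We use the class $\mathcal C$ of [4, 5]. A program has finitely many shared variables and finitely many local variables per thread. These store Booleans or values. Values may be copied, and returned if initialized, but they are never tested. A step executes one atomic, possibly nondeterministic, guarded command. Any number of threads may invoke the methods.

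Since memory is finite, we let a method reject an operation by returning $fail$. For a program $L$, the set $\mathcal I(L)$ consists of its complete executions with the failed operations erased. It is data independent. The *linearizability problem* for $S$ asks, given $L\in\mathcal C$, whether $\mathcal I(L)\sqsubseteq S$.

The programs in our lower bounds are wait-free, so each of their executions extends to a complete one. The violations that we exhibit are complete and contain no failure. Hence the lower bounds also hold if executions with pending operations are checked as in [7], or if executions containing a failure are discarded.

Consider finite automata that read call and return actions, without operation identifiers, over a finite set of values. Such an automaton is *complete for $S$* if, for every data-independent set $\mathcal I$ of complete executions, $\mathcal I\sqsubseteq S$ iff it accepts no member of $\mathcal I$. The register automata of [5] are finite-state when $\mathbb P$ is finite. Taking their union gives the following result.

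**Theorem 3** ([5, Section 4]). For every finite partial order, one can construct a complete automaton for $\mathsf{SeqPQ}$.

## 3 Reducing Halting to Linearizability of Fair Priority Queues

Fix $a,b,c$ satisfying (1). Let $M$ be a deterministic two-counter machine, started with zero counters. Each instruction either increments a counter, or tests a counter and decrements it if it is nonzero. We may assume that the first instruction is an increment, and that $M$ halts only after testing that both counters are zero. Halting is undecidable [10].

We construct a program $L_M$ that violates linearizability iff $M$ halts. The same program works for all fair rules.

### 3.1 Driving the Threads

We describe programs by *drivers*. A driver is a finite nondeterministic flowchart whose program counter and variables are shared. Each instruction is carried out, in one atomic step, by a thread that has invoked a method. There are four kinds of instruction.

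- A *call* is carried out by a new thread with the prescribed method and priority. The thread takes one of finitely many *roles* and stays pending.
- An *internal instruction* is carried out by any thread with the prescribed role, and changes that role.
- A *return* is carried out by any thread with the prescribed role, which then responds as prescribed.
- A *whole operation* is started and finished by a new thread.

The thread may also copy values between its argument, its local variables and the shared variables. Branching is part of the update of the program counter.

A thread that is scheduled when the current instruction does not fit it sets a flag $stop$. Reaching the end of the driver also sets this flag. Once it is set, every scheduled thread, including one that has just set it, responds at once. It fails if it has no role, and otherwise gives the *default response* of its role. In our drivers a thread takes at most four steps, so the programs are wait-free. They belong to $\mathcal C$.

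An execution is *tight* if each call immediately precedes the first step of its thread and each return immediately follows the last step. Making an execution tight only adds happens-before constraints. We therefore consider only tight executions in which all puts have distinct arguments. Such an execution consists of a prefix of a run of the driver, followed by default responses and failures.

### 3.2 Simulating a Counter Machine

We use *anchors* $\beta_0,\beta_1,\dots$ of priority $b$, and values $u_k,v_k,w_k$ of priority $a$. The $u_k$ are called *tickets*. A *probe* is a pair of whole operations $put(\gamma,c)\cdot rm(\gamma)$ with a fresh value $\gamma$. By Lemma 2, a probe performed while an anchor is stored needs a shield.

The central piece is the following *round*, in which $T_k$ is a probe:

$$call(put(v_k,a))\cdot T_k\cdot call(rm(\beta_{k-1}))\cdot put(\beta_k,b)\cdot call(rm(v_k))\cdot ret(rm(\beta_{k-1}))\cdot call(put(u_k,a)). \tag{2}$$

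The queue can become empty during this round if $\beta_{k-1}$ leaves before $\beta_k$ arrives. The shield of $T_k$ must then leave first. The value $v_k$ cannot do so, because its remove is called too late. An earlier ticket can, if it is not needed elsewhere. A single pending $rm(empty)$ will ask whether this is possible in some round.

The driver has four phases. Subscripts serve only the exposition, since it stores just a bounded number of values.

**Phase 1.** For $j=1,\dots,N$, where $N\ge1$ is chosen nondeterministically, call $put(w_j,a)$ and then call a remove that stores $w_j$. These removes are the *reserves*, and are initially *idle*. Perform $put(\beta_0,b)$. Call one more remove, the *watcher*.

**Phase 2.** Simulate $M$ with two shared variables $top_1$ and $top_2$. Each holds a ticket or $nil$, the latter being recorded by a Boolean. Both are initially $nil$.

- Suppose the $k$-th increment of the run concerns counter $i$. First, an idle reserve becomes *booked*. Then perform round (2). The thread called as $rm(v_k)$ is *node $k$*. It stores $v_k$, sets a local field $next:=top_i$, and is initially *fresh*. The last instruction of the round sets $top_i:=u_k$.
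- To test counter $i$, take the zero branch if $top_i=nil$. Otherwise, an arbitrary fresh node swaps its field $next$ with $top_i$ and becomes *used*, and the decrement branch is taken.

The phase ends when the halting instruction is reached. Let $n\ge 1$ be the number of increments. Booking ensures that $n\le N$.

**Phase 3.** Repeat the following *discharge* any number of times.

1. An arbitrary used node, say node $k$, copies $next$ into a shared variable $out$ and becomes *leaving*.
2. A probe $T'_k$ is performed.
3. The leaving node returns $v_k$.
4. A booked reserve returns the ticket in $out$.

**Phase 4.** The watcher returns $empty$. Then perform $rm(\beta_n)$ and stop.

The default responses are as follows. Pending puts succeed, node $k$ returns $v_k$, and the reserve storing $w_j$ returns $w_j$. The watcher and a pending remove of an anchor fail. Note that all puts of priority $a$ stay pending until $stop$ is set.

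A decrement should use the node named by the top ticket, but the program cannot enforce this. Wrong choices do, however, leave a trace.

**Lemma 4.** If Phase 2 ends with $next=u_k$ in every node $k$, then $M$ halts.

*Proof.* The field of node $k$ initially holds $nil$ or a ticket $u_j$ with $j<k$. It changes at most once. Hence node $k$ performed its swap when the top ticket was $u_k$, and every swap is of this kind.

Follow the list that starts at $top_i$ and goes from each ticket $u_k$ to the field of node $k$. By induction on the simulated instructions, the two lists are disjoint, consist of fresh nodes, and have the counter values as their lengths. An increment pushes a node and a decrement pops the first one. All tests are therefore answered correctly, and Phase 2 follows the run of $M$ to its halting instruction. ∎

### 3.3 Linearizing the Executions

**Lemma 5.** If $M$ halts, then $L_M$ has a complete execution without failures that is not linearizable with respect to $\mathsf{Seq}_R$ for any fair $R$.

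*Proof.* Let $N=n$ be the number of increments of $M$, and always decrement using the node named by the top ticket. Both counters end at zero, so every node $k$ is used and holds $u_k$. Discharge the nodes in the order $n,n-1,\dots,1$, perform Phase 4, and let the puts return. No operation fails, and no $w_j$ is removed. Suppose this execution has a linearization in $\mathsf{Seq}_R$.

*Each probe has its own shield.* During a probe $put(\gamma,c)\cdot rm(\gamma)$, an older anchor is stored. It is $\beta_{k-1}$ for $T_k$, and $\beta_n$ for $T'_k$. By Lemma 2(1), $\gamma$ is not the youngest entry when it is removed. So some value is put between the two operations of the probe and is still stored at the second. Choose one such value as the shield. It has priority $a$, since no other put overlaps the probe. Probes are disjoint in time, so their shields are distinct.

*The shields are the values $u_k,v_k$.* Every probe happens before $rm(\beta_n)$, at which point no value of priority $a$ is stored. So every shield is removed, and it is not a $w_j$.

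*The shield of $T_k$ is $v_k$.* This shield is either $v_k$ or has index less than $k$, because the other puts are called after $T_k$. The shield of $T'_k$ has index at most $k$, because the removes of $u_j$ and $v_j$ for $j>k$ return before $T'_k$. We now argue by induction on $k$. The $2(k-1)$ probes of index less than $k$ use all $2(k-1)$ values $u_j,v_j$ with $j<k$. Hence $T_k$ uses $v_k$, and $T'_k$ uses $u_k$.

It follows that $v_k$ is put while $\beta_{k-1}$ is stored. By (2), it is removed after $\beta_k$ is put. The queue is thus nonempty at all times between $put(\beta_0,b)$ and $rm(\beta_n)$. The watcher returns $empty$ and lies between these operations, a contradiction. ∎

**Lemma 6.** If $M$ does not halt, then $\mathcal I(L_M)\sqsubseteq\mathsf{Seq}_R$ for every fair $R$.

*Proof.* Consider a tight complete execution with its failed operations erased. We first linearize all operations except the watcher. Whole operations take effect at their only step.

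- If a reserve returns its own $w_j$, place $put(w_j,a)\cdot rm(w_j)$ just after the call of that reserve. The queue is empty at that time.
- In round $k$, place $put(v_k,a)$ just before the remove of the probe. Place $rm(v_k)$ at its call, and $rm(\beta_{k-1})$ at its return. With $\gamma$ the value of the probe, this gives
$$B_k=put(\gamma,c)\cdot put(v_k,a)\cdot rm(\gamma)\cdot put(\beta_k,b)\cdot rm(v_k)\cdot rm(\beta_{k-1}).$$
- In the discharge of a node $k$ holding $u_j$, place $put(u_j,a)$ just before the remove of the probe, and $rm(u_j)$ at its return. This gives
$$B'_k=put(\gamma',c)\cdot put(u_j,a)\cdot rm(\gamma')\cdot rm(u_j).$$
- Place all remaining successful puts at the moment when $stop$ is set.

Each block leads from a content with a single anchor to another such content. It is legal by Lemma 2(2), its other removes being forced.

If the driver stops inside a block, we keep only the points that it has reached, which form a prefix of the block. This omits no successful remove. Indeed, nodes take effect at their calls, default responses of reserves are covered by the first item, and an unfinished remove of an anchor fails. The resulting sequence is in $\mathsf{Seq}_R$. This completes the proof unless the watcher returns $empty$.

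Suppose that it does. Then all blocks are finished. For a value $s$ of priority $a$ whose two operations are pending throughout round $k$, define

$$\widehat B_k(s)=put(\gamma,c)\cdot put(s,a)\cdot rm(\gamma)\cdot rm(s)\cdot rm(\beta_{k-1})\cdot rm(empty)\cdot put(\beta_k,b).$$

This block is legal. It is also consistent with (2): place $rm(s)$, $rm(\beta_{k-1})$ and the watcher just before $put(\beta_k,b)$. We find a suitable $s$ in two cases.

*Case 1: some reserve returns its own $w_j$.* Both operations on $w_j$ are pending throughout Phase 2. Delete their initial placement, and replace $B_1$ by $\widehat B_1(w_j)\cdot put(v_1,a)\cdot rm(v_1)$. The last two operations are placed just after the call of node 1.

*Case 2: every reserve returns a ticket.* There were $N$ discharges, so $n=N$ and every node was discharged. At the end of Phase 2 each ticket is held in exactly one variable $next$ or $top_i$. Hence node $k$ held $u_{\pi(k)}$ for some permutation $\pi$ of $\{1,\dots,n\}$. By Lemma 4, $\pi$ is not the identity. Let $k$ be the largest index that it moves. Then $j=\pi(k)<k$.

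We exchange the roles of $u_j$ and $v_k$. The put of $u_j$ is called in round $j$, and its remove is a reserve that is called in Phase 1 and returns in Phase 3. Both are thus pending throughout round $k$, and we replace $B_k$ by $\widehat B_k(u_j)$. Both operations on $v_k$ are pending throughout $T'_k$, so we replace $B'_k$ by

$$put(\gamma',c)\cdot put(v_k,a)\cdot rm(\gamma')\cdot rm(v_k).$$

In both cases we obtain a linearization in $\mathsf{Seq}_R$ that includes the watcher. ∎

### 3.4 Decidability Result

**Theorem 7.** Let $\mathbb P$ be a finite partial order, and consider implementations in $\mathcal C$ with an unbounded number of threads.

1. If $\mathbb P$ is a weak order, then $\mathsf{Seq}_{\mathsf{Old}}$ has a complete automaton, and its linearizability problem is decidable.
2. Otherwise, the linearizability problem for $\mathsf{Seq}_R$ is undecidable for every fair rule $R$. This holds even for wait-free implementations with three priorities.

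*Proof.* (1) Replace every priority $p$ by its level $\ell(p)$. The rule $\mathsf{Old}$ removes the oldest entry of the lowest nonempty level, so it becomes $\mathsf{SeqPQ}$ over a chain. Theorem 3 gives a complete automaton $A$.

Restricted to the finitely many values read by $A$, a program is a vector addition system with states, with one counter for each local state of a thread [4, 5]. Each thread guesses its response when it is called, and $A$ ignores the threads that guess $fail$. Then $A$ accepts a member of $\mathcal I(L)$ iff the product can reach an accepting state with no pending thread. This reachability question is decidable [9].

(2) By Lemmas 5 and 6, $\mathcal I(L_M)\sqsubseteq\mathsf{Seq}_R$ iff $M$ does not halt. ∎

## 4 Breaking Ties with Memory

A scheduler may remember more than its content. Round robin, for example, remembers which priority it served last. It may then serve the youngest entry, so Lemma 2 no longer applies. In this section we abbreviate $rm(empty)$ to $E$.

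**Definition 8.** A *bounded policy* is a prefix-closed, data-independent set $S\subseteq\mathsf{SeqPQ}$, containing the empty sequence, with the following properties.

- *Totality.* Every member of $S$ can be extended in $S$ by any put, and by at least one remove, possibly $E$.
- *Restart.* $\sigma\cdot E\cdot\sigma'\in S$ iff $\sigma\cdot E\in S$ and $\sigma'\in S$.
- *Bounded bypass.* There is $K\ge1$ such that, in a differentiated member of $S$, no entry stays eligible while $K$ younger entries are removed.

Oldest-first is a bounded policy with $K=1$. Round robin, with its pointer reset by $E$, is one with $K=|\mathbb P|$. No bound is placed on the memory of a policy.

### 4.1 Counting Shields

Fix a bounded policy $S$ with bound $K$. For incomparable priorities $b$ and $c$, let

$$G(b,c)=put(\beta,b)\cdot put(\gamma_1,c)\cdot rm(\gamma_1)\cdots put(\gamma_K,c)\cdot rm(\gamma_K)\cdot rm(\beta).$$

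For $Q\subseteq\mathbb P\setminus\{b\}$, a *$Q$-padding* of $G(b,c)$ is a differentiated sequence $\sigma$ with $\sigma\cdot E\in S$, obtained by inserting puts and removes of *extra* values with priorities in $Q$.

**Lemma 9.** Every padding of $G(b,c)$ has an extra value of priority smaller than $b$. If $a,b,c$ satisfy (1), then $G(b,c)$ has an $\{a\}$-padding.

*Proof.* Without such an extra value, $\beta$ stays eligible while the $K$ younger values $\gamma_t$ are removed.

For the second claim, start with $put(\beta,b)$. After putting $\gamma_t$, repeatedly put a fresh value of priority $a$ and perform a remove allowed by $S$, until $\gamma_t$ is returned. The entry $\beta$ is not eligible at any of these removes. The entry $\gamma_t$ is eligible throughout, and there are finitely many older entries. So the loop ends by bounded bypass. After $\gamma_K$, the forced removes return the remaining extra values, then $\beta$, and then $empty$. ∎

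We call $put(x,p)\cdot rm(x)$ an *idle pair*. By totality and restart, $S$ contains every concatenation of words of the form

$$(\text{idle pairs})\cdot E\cdot(\text{padding})\cdot E. \tag{3}$$

Conversely, if $\sigma$ lies between two consecutive occurrences of $E$ in a member of $S$, then $\sigma\cdot E\in S$.

**Theorem 10.** Some bounded policy over $\mathbb P$ has a complete automaton iff $\mathbb P$ is a weak order.

*Proof.* For weak orders, use Theorem 7(1). Otherwise take $a,b,c$ as in (1) and any bounded policy $S$. Let $k\ge1$ be the least number of extra values in an $\{a\}$-padding of $G=G(b,c)$. Define

$$H(n,m)=C_1\cdots C_n\cdot(E\cdot G\cdot E)^m\cdot D_1\cdots D_n,$$

where $C_j$ calls $put(x_j,a)$ and $rm(x_j)$, the word $D_j$ contains their returns, and each copy of $G$ uses fresh values.

We have $H(n,m)\sqsubseteq S$ iff $n\ge km$. Indeed, a linearization must pad each copy of $G$ with its own $k$ or more values. Conversely, $km$ values suffice by (3), the others forming idle pairs. Let $\mathcal I(n,m)$ be the set of renamings of $H(n,m)$, which is data independent.

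Suppose a complete automaton has $q$ states. Choose $m$ with $n=km-1\ge q^2$. The automaton accepts a member of $\mathcal I(n,m)$. For $0\le j\le n$, record the states of an accepting run just after $C_1\cdots C_j$ and just after $D_1\cdots D_j$. Two indices $j<j'$ give the same pair of states. Repeating both $C_{j+1}\cdots C_{j'}$ and $D_{j+1}\cdots D_{j'}$ gives an accepted member of $\mathcal I(n',m)$ with $n'\ge km$. But $\mathcal I(n',m)\sqsubseteq S$, a contradiction. ∎

### 4.2 Undecidability Result

A *five-element fence* consists of distinct priorities whose only comparabilities are

$$a_1\prec b_1,\qquad z\prec b_1,\qquad z\prec b_2,\qquad a_2\prec b_2.$$

It occurs among the subsets of a three-element set ordered by inclusion, and in the product order on $\{0,1,2\}^2$.

**Theorem 11.** If $\mathbb P$ contains a five-element fence, then the linearizability problem is undecidable for every bounded policy over $\mathbb P$. This holds even for wait-free implementations in $\mathcal C$ with five priorities.

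The proof is in Appendix A. Counter $i$ is represented by pending values of priority $a_i$. A zero test of counter $i$ is a sequence that can be shielded by priority $a_i$ or $z$, but not by $a_{3-i}$. The implementation supplies one value of priority $z$ too few in total. The shortage can be made up exactly when some zero test was wrong.

## 5 Related work

For a bounded number of threads and a regular specification, linearizability is EXPSPACE-complete [2, 6]. Bouajjani, Emmi, Enea and Hamza [3] proved it undecidable for unboundedly many threads, using a specification designed for the reduction. Two ideas that we use come from that work: pending operations can represent counters, and an incorrect simulation can be made to produce a linearizable execution. Here the specification is a priority queue, and in the proofs only fairness constrains how it breaks ties.

Automata that observe a few values of a data-independent implementation appear in [1]. The reductions to state reachability in [4] and [5] make this approach complete for particular collections. The closest work is [5], from which we take the model and the decidable half of Theorem 7. Our results show that, outside weak orders, its freedom to starve an eligible value is essential for the rules and policies considered here.

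Lee and Mathur [8] give efficient algorithms for checking a single differentiated execution of several collections, including priority queues. Their framework also assumes closure under projection, so it does not cover the oldest-first queue outside weak orders.

Nets whose tokens carry tuples of names are Turing complete [11], and linked lists are a standard way to exploit such tuples. Those nets can test names for equality, which programs in $\mathcal C$ cannot do. In Section 3 the equality tests are postponed and left to the linearizability condition.

## References

[1] P. A. Abdulla, F. Haziza, L. Holík, B. Jonsson, A. Rezine. An integrated specification and verification technique for highly concurrent data structures. TACAS 2013.

[2] R. Alur, K. L. McMillan, D. Peled. Model-checking of correctness conditions for concurrent objects. *Information and Computation* 160, 2000.

[3] A. Bouajjani, M. Emmi, C. Enea, J. Hamza. Verifying concurrent programs against sequential specifications. ESOP 2013.

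[4] A. Bouajjani, M. Emmi, C. Enea, J. Hamza. On reducing linearizability to state reachability. ICALP 2015. arXiv:1502.06882.

[5] A. Bouajjani, C. Enea, C. Wang. Checking linearizability of concurrent priority queues. CONCUR 2017. arXiv:1707.00639.

[6] J. Hamza. On the complexity of linearizability. NETYS 2015.

[7] M. Herlihy, J. M. Wing. Linearizability: a correctness condition for concurrent objects. *ACM TOPLAS* 12(3), 1990.

[8] Z. H. Lee, U. Mathur. Efficient decrease-and-conquer linearizability monitoring. *Proc. ACM Program. Lang.* 9 (OOPSLA2), 2025.

[9] E. W. Mayr. An algorithm for the general Petri net reachability problem. *SIAM Journal on Computing* 13(3), 1984.

[10] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[11] F. Rosa-Velardo, D. de Frutos-Escrig. Decidability problems in Petri nets with names and replication. *Fundamenta Informaticae* 105(3), 2010.

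[12] P. Wolper. Expressing interesting properties of programs in propositional temporal logic. POPL 1986.

## A Proof of Theorem 11

Fix a bounded policy $S$, and let $G_i=G(b_i,a_{3-i})$ for $i=1,2$. Both $(a_i,b_i,a_{3-i})$ and $(z,b_i,a_{3-i})$ satisfy (1). By Lemma 9, we can fix two paddings of $G_i$:

- an $\{a_i\}$-padding $\tau_i$, with $h_i\ge 1$ extra values;
- a $\{z,a_{3-i}\}$-padding $\sigma_i$ whose number $k_i$ of values of priority $z$ is as small as possible.

Since $a_{3-i}\not\prec b_i$, Lemma 9 also gives $k_i\ge1$. These finite words depend only on $S$. Let $M$ be a machine as in Section 3.

**The driver.** To *lend* a value means to call its put and then call a remove that stores it.

An increment of counter $i$ lends $h_i$ *counter values* of priority $a_i$. Their puts stay pending until $stop$. A decrement makes $h_i$ pending removes of counter $i$ return their values, so it can be completed only when that counter is positive. All operations on counter values succeed by default.

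At a test of counter $i$, the driver guesses the branch. On the zero branch it performs a *site of type $i$*. Sites are numbered $1,2,\dots$, and site $t$ proceeds as follows.

1. Lend the extra values of a fresh copy of $\sigma_i$. Distinguish one of priority $z$, and call it $z_t$.
2. Perform $E\cdot G_i\cdot E$ as whole operations.
3. Make the operations on the values lent in step 1 return, except those on $z_t$. If $t>1$, also make the operations on $z_{t-1}$ return.

On reaching the halting instruction, the driver performs a *last site* $m$, of type 1. It has $m\ge2$, since a zero branch precedes halting. In this site no value $z_m$ is lent, and $z_{m-1}$ takes its place. The driver then stops.

To define the remaining default responses, the driver keeps a cursor in the word $E\cdot\sigma_i\cdot E$. The cursor is reset when a site begins. Each operation of step 2 moves it just past that operation. An operation on an extra value of the current site succeeds by default if the cursor has passed it, and fails otherwise. Operations on $z_t$ succeed by default after site $t$, with one exception: in the last site, those on $z_{m-1}$ follow the cursor like the other extra values. Finitely many roles suffice.

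**If $M$ halts, there is a violation.** Run the driver to its end with correct guesses. The execution is complete and has no failure. If site $t$ has type $i_t$, the number of values of priority $z$ is

$$\sum_{t=1}^m k_{i_t}-1.$$

Suppose there is a linearization in $S$, and consider the segment between the two operations $E$ of a site of type $i$. The queue is empty at both ends, so each value put in this segment is also removed in it.

Counter $i$ is zero, so all removes of its earlier values have returned before the site. Apart from $G_i$, the segment can therefore contain only extra values of this site, the distinguished value of the previous site, and values of the other counter. Hence it is a $\{z,a_{3-i}\}$-padding of $G_i$, and it contains at least $k_i$ values of priority $z$. Different sites use different values, which contradicts the count above.

**If $M$ does not halt, every execution is linearizable.** Consider a tight complete execution with its failed operations erased.

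Suppose first that the last site has not begun. Linearize each counter value as an idle pair as soon as it has been lent. Linearize each site as $E\cdot\sigma_i\cdot E$, placing an operation when the cursor passes it. If the driver stops inside a site, the successful operations of that site form exactly a prefix of this word. If it stops while lending a counter value, append the unmatched put. The resulting sequence is in $S$ by (3), prefix closure and totality.

Suppose now that the last site $m$ has begun. Since $M$ does not halt, some site $t<m$, of type $i$, was performed while counter $i$ was positive. At least $h_i$ values of this counter have both operations pending throughout site $t$, and these operations succeed. Modify the preceding linearization as follows.

- Delete the idle pairs of $h_i$ such values, and use them to linearize site $t$ as $E\cdot\tau_i\cdot E$.
- Linearize the values lent at site $t$, other than $z_t$, as idle pairs before its first $E$.
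- In each site $s$ with $t<s\le m$, use $z_{s-1}$ as the distinguished value. Both of its operations are pending during step 2 of that site.

Each of $z_t,\dots,z_{m-1}$ is now used only in the site following its own. If the last site is unfinished, the cursor again ensures that its successful operations, including those on $z_{m-1}$, form a prefix of $E\cdot\sigma_1\cdot E$. The sequence is a prefix of a concatenation of words of the form (3), so it belongs to $S$.

Thus the program is linearizable with respect to $S$ iff $M$ does not halt. ∎
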